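\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Superlinear Convergence without Regularity or Convexity]
{A Quasi-Newton Method for Uncertain Multiobjective Optimization Problems That Converges Superlinearly without Regularity or Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
In this article, we give a quasi-Newton method for uncertain multiobjective optimization problems under the upper set less relation. The known superlinear convergence theorem for these problems concerns finitely many scenarios and a regular limit point. It also assumes that the Hessian approximations stay bounded, uniformly positive definite and accurate. We remove the regularity assumption and all assumptions on the approximations, and we require no convexity in the decision variable. The method uses only values and gradients, and every step is a descent step in the set order. Suppose that the uncertainty set is finite, the Hessians are H\"older continuous, and one accumulation point satisfies a strong second-order sufficient condition. We prove that the whole sequence then converges Q-superlinearly to a strict local robust efficient point, with error at most $j^{-j/2}$ at the $j$-th iteration after a finite initial phase. The same holds for infinite compact uncertainty sets when the sets of dominated outcomes are convex, and for the lower set less and set less relations with finitely many scenarios. The proof does not identify the maximal elements. It uses instead a growth property on annuli, which survives when the maximal elements change.\par}

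\section{Introduction}

In an uncertain multiobjective optimization problem (UMOP), several objectives depend on a scenario that is unknown when the decision is made. A decision therefore has a set of possible outcomes. Minimax robustness in the sense of Ehrgott et al.\ \cite{EIS} compares these sets through the upper set less relation \cite{IKKST}, so the robust counterpart of a UMOP is a set optimization problem.

Bouza et al.\ \cite{BQT} introduced a steepest descent method for set optimization problems with finitely many selections, under the lower set less relation. Their analysis needs a \emph{regular} limit point, near which the structure of the extremal outcomes does not change. Newton and quasi-Newton versions, also under regularity, are given in \cite{GAAZ,GAYZ}. The conjugate gradient methods in \cite{GRPY,RGP} avoid regularity, but their results concern asymptotic global convergence and not fast local rates. For UMOPs with finitely many scenarios, Ghosh et al.\ \cite{GKZ} proposed a Newton method for locally strongly convex objectives. The work closest to ours is the BFGS method of Gupta et al.\ \cite{GGTZY}. Its main result \cite[Theorem 4.5]{GGTZY} asserts superlinear convergence to a regular accumulation point, provided that the matrices are bounded, uniformly positive definite and close to the Hessians. That paper leaves three directions open: other set relations, infinite uncertainty sets, and the removal of regularity.

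More is known for a single scenario or a single objective. Prudente and Souza \cite{PS} derived superlinear convergence of a multiobjective BFGS method from the update itself. Chen and Yang \cite{CY} obtained fast local convergence when only an aggregated Hessian is positive definite. For minimax problems, Polak et al.\ \cite{PMH,PQS} obtained superlinear convergence with exact Hessians. Abbasov \cite{Abb} did so with BFGS updates, under hypotheses that include strong convexity, affine independence and strict complementarity. In all these problems, progress is measured by a maximum of objective values. For a UMOP it is measured by a max--min function that changes with the iterate, and this function can be nonconvex even when all the data are strongly convex.

Regularity is a serious restriction. When the objectives have independent uncertain parameters, it can fail at every point (Example \ref{ex2}). Moreover, it cannot be removed by a better analysis of the existing method. The line search in \cite{GGTZY} tests only the scenarios that are currently maximal, and it can cycle between two regular nonstationary points (Example \ref{ex1}).

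In this study, we therefore construct a different method. It enlarges a ball around the iterate until a further doubling of the radius brings no gain in a quadratic model. Our main result, Theorem \ref{main}, gives Q-superlinear convergence without regularity, convexity in the decision variable, strict complementarity, or any hypothesis on the matrices. Its rate has the form known for classical quasi-Newton methods on one smooth strongly convex function \cite{JM,RN}. It covers a standard class of infinite uncertainty sets, and it extends to two other set relations. To our knowledge, it is the first superlinear convergence result at nonregular points under any of these relations. The price is twofold. The subproblems must be solved globally, and they may be nonconvex when the data are. Also, the Hessians must be Dini continuous (H\"older continuity suffices), and not merely continuous.

The rest of the article runs as follows. Section \ref{s2} fixes the notation and introduces a gap function. Section \ref{s3} derives the growth property from a second-order condition. Section \ref{s4} contains the method and its convergence analysis. Section \ref{s5} gives three examples, and Section \ref{s6} concludes.

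\section{Notation and Preliminaries}\label{s2}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\N[x,r]$ for the closed ball with centre $x$ and radius $r$. For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite. The following assumptions hold throughout.
\begin{enumerate}[(i)]
\item The uncertainty set $U$ is a nonempty compact subset of a Euclidean space.
\item The cone $K\subset\R^m$ is closed, convex, pointed and solid, and $e\in\operatorname{int}(K)$.
\item The map $F=(F_1,\dots,F_m)^\top:\R^n\times U\to\R^m$ and its first two derivatives with respect to $x$ are jointly continuous.
\end{enumerate}

Let $F_U(x):=\{F(x,\xi):\xi\in U\}$. We write $F_U(y)\preceq^uF_U(x)$ if $F_U(y)\subseteq F_U(x)-K$, and $F_U(y)\prec^uF_U(x)$ if $F_U(y)\subseteq F_U(x)-\operatorname{int}(K)$. The robust counterpart of the UMOP is to minimize $F_U$ over $\R^n$ with respect to $\preceq^u$.

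\begin{definition}
A point $\bar x$ is \emph{locally weakly robust efficient} if no $y$ near $\bar x$ satisfies $F_U(y)\prec^uF_U(\bar x)$. It is a \emph{strict local robust efficient point} if no $y\ne\bar x$ near $\bar x$ satisfies $F_U(y)\preceq^uF_U(\bar x)$.
\end{definition}

An element $z$ of $C\subset\R^m$ is \emph{maximal} if $(z+K)\cap C=\{z\}$, and \emph{weakly maximal} if $(z+\operatorname{int}(K))\cap C=\emptyset$. For finite $U$, a point $\bar x$ is \emph{regular} \cite{BQT,GGTZY} if every weakly maximal element of $F_U(\bar x)$ is maximal and the number of maximal elements of $F_U(x)$ is constant near $\bar x$.

The Gerstewitz function $\Theta_e(z):=\min\{t:te\in z+K\}$ is sublinear. It is nonpositive exactly on $-K$ and negative exactly on $-\operatorname{int}(K)$. It is also the support function of the compact set $W_e:=\{w\in K^*:w^\top e=1\}$, where $K^*$ is the dual cone; see \cite[Chapter 5]{KTZ}. We fix a compact set $W\subseteq W_e$ with
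\[
\Theta_e(z)=\max_{w\in W}w^\top z\quad\text{for all }z\in\R^m .
\]
For $K=\R^m_+$ and $e=(1,\dots,1)^\top$, the coordinate vectors form such a set. For $a=(\xi,w)\in U\times W$, we put $f_a(x):=w^\top F(x,\xi)$.

The next function is a known scalarization of set relations; see \cite{HR,KK}.

\begin{definition}
For continuous $\Phi,\Psi:U\to\R^m$, let
\[
\Delta(\Phi,\Psi):=\max_{\xi\in U}\min_{\zeta\in U}\Theta_e\big(\Phi(\xi)-\Psi(\zeta)\big).
\]
The \emph{gap function} is $D(y,x):=\Delta(F(y,\cdot),F(x,\cdot))$.
\end{definition}

\begin{proposition}\label{gap}
Let $|\Phi|_W:=\max_{(\xi,w)\in U\times W}|w^\top\Phi(\xi)|$.
\begin{enumerate}[(i)]
\item $D(y,x)\le0$ if and only if $F_U(y)\preceq^uF_U(x)$, and $D(y,x)<0$ if and only if $F_U(y)\prec^uF_U(x)$.
\item $D(z,x)\le D(z,y)+D(y,x)$ and $D(x,x)=0$.
\item $|\Delta(\Phi,\Psi)-\Delta(\Phi',\Psi')|\le|\Phi-\Phi'|_W+|\Psi-\Psi'|_W$. In particular, $D$ is continuous.
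\end{enumerate}
\end{proposition}

\begin{proof}
All extrema are attained, so (i) follows from the sign properties of $\Theta_e$. Given $\xi$, choose $\zeta$ with $\Theta_e(F(z,\xi)-F(y,\zeta))\le D(z,y)$, and then $\zeta'$ with $\Theta_e(F(y,\zeta)-F(x,\zeta'))\le D(y,x)$. Subadditivity of $\Theta_e$ gives the triangle inequality. That inequality implies $D(x,x)\ge0$, and (i) gives $D(x,x)\le0$. Part (iii) holds because maxima and minima are nonexpansive in the supremum norm.
\end{proof}

\section{Optimality Conditions}\label{s3}

In this section, we define first-order and second-order conditions in terms of $D$. We then show how the second one can be verified from derivatives at a single point.

\begin{definition}\label{stat}
A point $\bar x$ is \emph{nonstationary} if there is $\alpha>0$ such that
\[
\min_{y\in\N[\bar x,r]}D(y,\bar x)\le-\alpha r\quad\text{for all small }r>0.
\]
Otherwise, it is \emph{stationary}.
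\end{definition}

Every locally weakly robust efficient point is stationary. Suppose that $U$ is finite, $\bar x$ is regular, and each maximal outcome comes from only one scenario. Then, for $y$ near $\bar x$, the gap $D(y,\bar x)$ is the maximum of $\Theta_e(F(y,\xi)-F(\bar x,\xi))$ over the maximal scenarios. So in that case Definition \ref{stat} agrees with the notion used in \cite{GGTZY}.

\begin{definition}\label{nondeg}
A point $\bar x$ is a \emph{nondegenerate solution} if there are $L\ge4$ and $\delta>0$ with the following properties.
\begin{enumerate}[(i)]
\item $D(y,\bar x)\ge0$ for all $y\in\N[\bar x,\delta]$.
\item Whenever $x\in\N[\bar x,\delta]$, $0<\eta\le\delta$ and $D(\cdot,x)\ge-\eta^2$ on $\N[x,L\eta]$, there is $\rho\in[\eta,L\eta/4]$ such that
\[
D(y,x)\ge\eta^2\quad\text{for all $y$ with }\rho\le\|y-x\|\le4\rho .
\]
\end{enumerate}
\end{definition}

Both properties persist when $\delta$ is decreased. Property (ii) says that an almost efficient point is surrounded by an annulus on which the gap has grown quadratically. The annulus may depend on the point, and this freedom is what replaces regularity. For $m=|U|=1$, the definition amounts to a zero gradient and a positive definite Hessian.

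We verify Definition \ref{nondeg} in two cases. Each comes with a compact set $A\subseteq U\times W$ of active pairs.
\begin{enumerate}[(A)]
\item The set $U$ is finite. Here $A:=\mathcal I\times W$, where $\mathcal I$ is the set of $\xi$ for which $F(\bar x,\xi)$ is weakly maximal in $F_U(\bar x)$.
\item The set $F_U(x)-K$ is convex for all $x$ near $\bar x$. Here we take $W=W_e$ and
\[
A:=\Big\{(\xi,w):w^\top F(\bar x,\xi)=\max_{\zeta\in U}w^\top F(\bar x,\zeta)\Big\}.
\]
\end{enumerate}
Case (B) includes every problem in which $U$ is convex and $F(x,\cdot)$ is affine or $K$-concave. In the rest of this section, $g_a:=\nabla f_a(\bar x)$ and $H_a:=\nabla^2f_a(\bar x)$. The following condition is modelled on the strong second-order sufficient condition of nonlinear programming \cite{Koj}.

\begin{definition}
Condition (SC) holds at $\bar x$ if, whenever $a_1,\dots,a_q\in A$ and $\lambda_1,\dots,\lambda_q>0$ satisfy $\sum_i\lambda_ig_{a_i}=0$, we have
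\[
\sum_{i=1}^q\lambda_i\,u^\top H_{a_i}u>0\quad\text{for every $u\ne0$ orthogonal to }g_{a_1},\dots,g_{a_q}.
\]
\end{definition}

Condition (SC) holds if $H_a$ is positive definite for all $a\in A$. It also allows indefinite Hessians, tied scenarios and nonunique multipliers.

\begin{lemma}\label{pieces}
Assume (A) or (B), and let $A'$ be a neighbourhood of $A$ in $U\times W$. There are a finite set $\Sigma$, compact sets $A_\sigma\subseteq A'$ and continuous functions $c_\sigma$ such that, for all $x,y$ near $\bar x$,
\begin{equation}\label{rep}
D(y,x)=\min_{\sigma\in\Sigma}D_\sigma(y,x),\qquad D_\sigma(y,x):=\max_{a\in A_\sigma}\{f_a(y)-c_\sigma(a,x)\}.
\end{equation}
Moreover, every maximizer in the definition of $D_\sigma(\bar x,\bar x)$ lies in $A$.
\end{lemma}

\begin{proof}
In case (A), the number $\min_\zeta\Theta_e(F(\bar x,\xi)-F(\bar x,\zeta))$ is zero for $\xi\in\mathcal I$ and negative otherwise. So, near $(\bar x,\bar x)$, the maximum defining $D$ may be restricted to $\mathcal I$. Let $\Sigma$ be the set of maps $\sigma:\mathcal I\to U$. Then \eqref{rep} holds with $A_\sigma:=A$ and $c_\sigma((\xi,w),x):=w^\top F(x,\sigma(\xi))$.

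In case (B), put $c((\xi,w),x):=\max_\zeta w^\top F(x,\zeta)$. By separation, a vector $z$ lies in the closed convex set $F_U(x)-K$ if and only if $w^\top z\le\max_\zeta w^\top F(x,\zeta)$ for all $w\in W_e$. Since $D(y,x)$ is the least $t$ with $F_U(y)-te\subseteq F_U(x)-K$, we get
\[
D(y,x)=\max_{a\in U\times W}\{f_a(y)-c(a,x)\}.
\]
At $(\bar x,\bar x)$ the set of maximizers is $A$. Fix a compact neighbourhood of $A$ inside $A'$. It contains all the maximizers for $(y,x)$ near $(\bar x,\bar x)$, so \eqref{rep} holds with $|\Sigma|=1$.
\end{proof}

The next lemma is our substitute for strong convexity. It moves the midpoint of two points by a second-order correction, in the spirit of the parabolic arcs of \cite{BZ}.

\begin{lemma}\label{mid}
Assume (SC). There are $\mu,\delta_1>0$ and a neighbourhood $A'$ of $A$ with the following property. For every closed ball $\mathcal B\subseteq\N[\bar x,\delta_1]$ and all $y,y'\in\mathcal B$, some $z\in\mathcal B$ satisfies
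\[
f_a(z)\le\max\{f_a(y),f_a(y')\}-\mu\|y-y'\|^2\quad\text{for all }a\in A'.
\]
\end{lemma}

\begin{proof}
Fix a unit vector $u$, and let $A_u:=\{a\in A:g_a^\top u=0\}$. By (SC), the compact set $\operatorname{conv}\{(g_a,\frac12u^\top H_au):a\in A_u\}$ does not meet the ray $\{0\}\times(-\infty,0]$. So some functional $(g,h)\mapsto\beta h-g^\top v$ with $\beta\ge0$ is positive on that set. After increasing $\beta$ slightly and rescaling, we may take $\beta=1$. Thus $g_a^\top v<\frac12u^\top H_au$ on $A_u$. (If $A_u$ is empty, take $v=0$.) On the compact subset of $A$ where this inequality fails, $|g_a^\top u|$ is bounded away from zero. Hence, for large $M$,
\[
g_a^\top v-\tfrac12u^\top H_au-M|g_a^\top u|<0\quad\text{for all }a\in A.
\]
This inequality persists, with a margin, under small changes of $u$ and $a$. A finite cover of the unit sphere now gives $M,\mu>0$ and a neighbourhood $A'$ of $A$ such that every unit vector $u$ has a vector $v$ with $\|v\|\le M$ and
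\begin{equation}\label{primal}
g_a^\top v\le\tfrac12u^\top H_au+M|g_a^\top u|-5\mu\quad\text{for all }a\in A'.
\end{equation}

Let $\delta_1\le1/(2M)$ and $\mathcal B=\N[x,R]$. We may assume $y\ne y'$. Write the two points as $\hat y\pm tu$ with $t>0$ and $\|u\|=1$, and put $z:=\hat y+t^2v$. The parallelogram law gives $\|\hat y-x\|^2\le R^2-t^2$. Hence $\|z-x\|\le R-t^2/(2R)+Mt^2\le R$, that is, $z\in\mathcal B$. Let $o(1)$ denote terms that tend to zero with $\delta_1$, uniformly in $a,y,y'$. Since $t\ge Mt^2$, Taylor's formula yields
\begin{align*}
\max\{f_a(y),f_a(y')\}&\ge f_a(\hat y)+t|\nabla f_a(\hat y)^\top u|+t^2\big(\tfrac12u^\top H_au-o(1)\big)\\
&\ge f_a(\hat y)+t^2\big(M|g_a^\top u|+\tfrac12u^\top H_au-o(1)\big).
\end{align*}
Also, $f_a(z)\le f_a(\hat y)+t^2(g_a^\top v+o(1))$. For small $\delta_1$, the claim follows from \eqref{primal} and $\|y-y'\|^2=4t^2$.
\end{proof}

\begin{theorem}\label{suff}
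Let $\bar x$ be stationary. Assume (A) or (B), and let (SC) hold. Then $\bar x$ is a strict local robust efficient point and a nondegenerate solution.
\end{theorem}

\begin{proof}
Take $\mu$ and $A'$ from Lemma \ref{mid}, and the corresponding representation \eqref{rep}.

Suppose that $y_j\to\bar x$, $y_j\ne\bar x$ and $D(y_j,\bar x)\le0$. Along a subsequence, $D_\sigma(y_j,\bar x)\le0$ for one fixed $\sigma$, and $(y_j-\bar x)/\|y_j-\bar x\|\to u$. As $D_\sigma(\bar x,\bar x)\ge D(\bar x,\bar x)=0$, continuity gives $D_\sigma(\bar x,\bar x)=0$. Let $A^0\subseteq A$ be the set of maximizers there. If $0\notin\operatorname{conv}\{g_a:a\in A^0\}$, then by separation and Danskin's formula $D_\sigma(\cdot,\bar x)$ has a negative directional derivative at $\bar x$. Since $D\le D_\sigma$, this contradicts stationarity. Hence $\sum_i\lambda_ig_{a_i}=0$ for some $a_i\in A^0$ and $\lambda_i>0$.

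For these pairs we have $f_{a_i}(y_j)\le f_{a_i}(\bar x)$. Thus $g_{a_i}^\top u\le0$ for every $i$, and therefore $g_{a_i}^\top u=0$ for every $i$. A second-order expansion of $\sum_i\lambda_if_{a_i}$ gives $\sum_i\lambda_iu^\top H_{a_i}u\le0$, which contradicts (SC). So $D(y,\bar x)>0$ for all $y\ne\bar x$ near $\bar x$. This proves strict efficiency and Definition \ref{nondeg}(i).

For Definition \ref{nondeg}(ii), put
\[
N:=|\Sigma|,\qquad b:=\max\{1,\sqrt{2/\mu}\},\qquad L:=4\cdot8^Nb.
\]
Take $\delta$ so small that both lemmas apply on $\N[\bar x,(L+1)\delta]$. Let $x$ and $\eta$ be as in (ii), let $\mathcal B:=\N[x,L\eta]$, and set $T_\sigma:=\{y\in\mathcal B:D_\sigma(y,x)<\eta^2\}$. For $y,y'\in T_\sigma$, Lemma \ref{mid} gives $z\in\mathcal B$ with
\[
-\eta^2\le D(z,x)\le D_\sigma(z,x)\le\eta^2-\mu\|y-y'\|^2.
\]
So each $T_\sigma$ has diameter at most $b\eta$. Now consider the $N+1$ annuli
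\[
\{y:\rho_i\le\|y-x\|\le4\rho_i\},\qquad\rho_i:=8^ib\eta,\quad i=0,\dots,N.
\]
They lie in $\mathcal B$, and any two are at distance at least $4b\eta$. Each of the $N$ sets $T_\sigma$ meets at most one of them. Hence one annulus meets no $T_\sigma$, and on it $D(\cdot,x)\ge\eta^2$.
\end{proof}

\section{Quasi-Newton Method and Its Convergence Analysis}\label{s4}

At the iterate $x_k$, we keep a symmetric matrix $B_k^l(\xi)$ for each component $F_l(\cdot,\xi)$. As in the minimax methods of \cite{PMH}, every component has its own quadratic model. Define $Q_k=(Q_k^1,\dots,Q_k^m)^\top$, $\varphi_k$ and $\chi_k$ by
\begin{gather*}
Q_k^l(p,\xi):=F_l(x_k,\xi)+\nabla F_l(x_k,\xi)^\top p+\tfrac12p^\top B_k^l(\xi)p,\\
\varphi_k(p):=\Delta\big(Q_k(p,\cdot),F(x_k,\cdot)\big),\qquad\chi_k(r):=-\min_{\|p\|\le r}\varphi_k(p).
\end{gather*}
Since $\varphi_k(0)=0$, the predicted gain $\chi_k$ is nonnegative and nondecreasing.

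Let $f$ be one of the components, and let $B_k$ be its matrix. At a restart, we use forward differences with a step $h_k>0$ along the coordinate vectors $e_i$ of $\R^n$:
\begin{equation}\label{fd}
B_k:=\tfrac12(Y+Y^\top),\qquad Ye_i:=\big(\nabla f(x_k+h_ke_i)-\nabla f(x_k)\big)/h_k .
\end{equation}
After a step $p_k$, we use the Powell symmetric Broyden update \cite{Pow}, which can reproduce indefinite Hessians:
\begin{equation}\label{psb}
B_{k+1}:=P_kB_kP_k+v_ku_k^\top+u_kv_k^\top-(u_k^\top v_k)u_ku_k^\top .
\end{equation}
Here $u_k:=p_k/\|p_k\|$, $P_k:=I-u_ku_k^\top$ and $v_k:=(\nabla f(x_k+p_k)-\nabla f(x_k))/\|p_k\|$.

Both formulas are linear in the data. Hence the matrices are continuous in $\xi$. Also, for $a=(\xi,w)$, the matrix $B_k^a:=\sum_lw_lB_k^l(\xi)$ obeys the same formulas with $f=f_a$. With $G_k^a:=\int_0^1\nabla^2f_a(x_k+tp_k)\,dt$, the update reads
\begin{equation}\label{proj}
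B_{k+1}^a-G_k^a=P_k(B_k^a-G_k^a)P_k .
\end{equation}

As a safeguard, we use a step of linearization type \cite{Psh}. For $\tau>0$, let
\begin{equation}\label{lin}
\ell_x(d):=\Delta\big(F(x,\cdot)+\nabla F(x,\cdot)^\top d,\,F(x,\cdot)\big),\qquad
\phi_\tau(x):=\min_{d\in\R^n}\Big\{\ell_x(d)+\frac{\|d\|^2}{2\tau}\Big\}.
\end{equation}

\begin{algo}[Quasi-Newton method for the robust counterpart]\label{alg}\leavevmode
\begin{description}
\item[Step 0] Choose $x_0\in\R^n$ and set $k:=0$.
\item[Step 1] (Restart.) Set $\kappa:=k$ and $h_k:=1/(k+1)$. Compute the matrices by \eqref{fd}.
\item[Step 2] If $x_k$ is stationary, stop. Otherwise, let $r_k^0$ be the largest $r\in\{h_k,h_k/2,h_k/4,\dots\}$ with $\chi_k(r)\ge r^2$. Let $r_k$ be the smallest $r\in\{r_k^0,2r_k^0,4r_k^0,\dots\}\cap(0,1]$ with $\chi_k(2r)=\chi_k(r)$. If there is none, go to Step 5. Otherwise, let $p_k$ minimize $\varphi_k$ over $\N[0,r_k]$.
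\item[Step 3] Go to Step 5 unless both of the following tests hold:
\begin{equation}\label{tests}
D(x_k+p_k,x_k)\le-\|p_k\|^3,\qquad\sum_{j=\kappa}^{k-1}\frac{\|p_{j+1}\|^2}{\|p_j\|^2}\le\frac14 .
\end{equation}
\item[Step 4] (Accepted step.) Set $x_{k+1}:=x_k+p_k$ and $h_{k+1}:=\|p_k\|^2$. Update the matrices by \eqref{psb}, increase $k$ by one, and go to Step 2.
\item[Step 5] (Safeguard.) For $\tau=1,\frac12,\frac14,\dots$, take a minimizer $d$ in \eqref{lin} at $x=x_k$, until $D(x_k+d,x_k)\le\phi_\tau(x_k)$. Set $x_{k+1}:=x_k+d$, increase $k$ by one, and go to Step 1.
\end{description}
\end{algo}

We call the iterations that share one value of $\kappa$ a \emph{cycle}. Within a cycle, each accepted step is at most half as long as the previous one. An accepted step needs the values and Jacobians of the scenarios at one new point, since the search in Step 2 uses only the model. No constant of the problem enters the algorithm. For finite $U$ and $W$, evaluating $\chi_k(r)$ splits into quadratic minimax problems on a ball, one for each map $U\to U$. These are convex if the matrices $B_k^a$ are positive semidefinite.

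The second test in \eqref{tests} admits only rapidly shrinking steps. The main task of the analysis is to show that it eventually never fails.

We first record two inequalities for the model error $\E_k(p):=|\varphi_k(p)-D(x_k+p,x_k)|$. By Proposition \ref{gap}(iii),
\begin{equation}\label{err}
\E_k(p)\le\max_{a\in U\times W}\big|f_a(x_k)+\nabla f_a(x_k)^\top p+\tfrac12p^\top B_k^ap-f_a(x_k+p)\big|.
\end{equation}
Next, let $p_k$ be accepted and let $\|d\|\le\|p_k\|$. Since $\chi_k(2r_k)=\chi_k(r_k)$, we have $\varphi_k(p_k+d)\ge\varphi_k(p_k)$. The triangle inequality therefore gives
\begin{equation}\label{key}
D(x_{k+1}+d,x_{k+1})\ge D(x_{k+1}+d,x_k)-D(x_{k+1},x_k)\ge-\E_k(p_k+d)-\E_k(p_k).
\end{equation}
So the new iterate is almost efficient on a ball whose radius is the length of the last step.

\begin{proposition}\label{well}
Algorithm \ref{alg} is well defined, and $F_U(x_{k+1})\prec^uF_U(x_k)$ at every iteration. Moreover, $\phi_\tau(x)<0$ for every nonstationary $x$ and every $\tau>0$. For every compact set $X$, there is $\tau_X>0$ such that Step 5 at a point $x_k\in X$ gives $D(x_{k+1},x_k)\le\phi_{\tau_X}(x_k)$.
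\end{proposition}

\begin{proof}
If $x_k$ is nonstationary, then \eqref{err} gives $\chi_k(r)\ge\alpha r-O(r^2)$ as $r\downarrow0$. So $r_k^0$ exists. If $r_k$ exists, then $\chi_k(r_k)>0$, and hence $p_k\ne0$.

For $x\in X$, we have $|\ell_x(d)|\le c_1\|d\|$ with a constant $c_1>0$. So minimizers in \eqref{lin} exist, and they satisfy $\|d\|\le2c_1$ when $\tau\le1$. On this ball, $|D(x+d,x)-\ell_x(d)|\le c_2\|d\|^2$ with a constant $c_2>0$. Hence the test in Step 5 holds once $\tau\le1/(2c_2)$. The accepted $\tau$ is thus at least $\tau_X:=\min\{1,1/(4c_2)\}$, and then $\phi_\tau\le\phi_{\tau_X}$. For nonstationary $x$, the same error bound gives $\phi_\tau(x)\le-\alpha r+O(r^2)<0$ for small $r$. Therefore $D(x_{k+1},x_k)<0$ in both Step 4 and Step 5.
\end{proof}

From now on, we assume that the algorithm does not stop.

\begin{theorem}[Global convergence]\label{global}
Every accumulation point $\bar x$ of $\{x_k\}$ is stationary. If there are infinitely many cycles, then $\bar x$ is also an accumulation point of their first iterates.
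\end{theorem}

\begin{proof}
For $l>k$, we have $D(x_l,x_k)\le\sum_{j=k}^{l-1}D(x_{j+1},x_j)$. Passing to a subsequence $x_l\to\bar x$, we obtain
\begin{equation}\label{mono}
D(\bar x,x_k)\le\sum_{j\ge k}D(x_{j+1},x_j)<0\quad\text{for all }k.
\end{equation}
In particular, $D(x_{j+1},x_j)\to0$.

Suppose first that there are infinitely many cycles. By \eqref{tests}, the iterates of the cycle starting at $\kappa$ form a set of diameter at most $2|D(x_{\kappa+1},x_\kappa)|^{1/3}$, and this bound tends to zero. So $\bar x$ is an accumulation point of both the first and the last iterates of the cycles. Step 5 is executed at each last iterate. Let $X:=\N[\bar x,1]$. The function $\phi_{\tau_X}$ is upper semicontinuous, being an infimum of continuous functions. Hence Proposition \ref{well} gives $\phi_{\tau_X}(\bar x)\ge0$, and so $\bar x$ is stationary.

Suppose now that there is a last cycle. Then $\|p_k\|=O(2^{-k})$ and $\|p_{k+1}\|/\|p_k\|\to0$. Thus $x_k\to\bar x$, and $\|x_{k+1}-\bar x\|\le2\|p_{k+1}\|\le\|p_k\|/2$ for large $k$. By \eqref{proj}, $\|B_{k+1}^a\|\le\|B_k^a\|+2\|G_k^a\|$, so $\max_a\|B_k^a\|=O(k)$. By \eqref{err}, there is $C$ with $\E_k(p)\le Ck\|p\|^2$ for $\|p\|\le2$ and large $k$. For $y\in\N[\bar x,\|p_k\|/2]$, inequalities \eqref{key} and \eqref{mono} now give
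\[
D(y,\bar x)\ge D(y,x_{k+1})-D(\bar x,x_{k+1})\ge-5Ck\|p_k\|^2 .
\]
Since $k\|p_k\|\to0$, the point $\bar x$ is stationary.
\end{proof}

We turn to the rate of convergence. Let $\bar x$ be a nondegenerate solution with constants $L$ and $\delta$. Put $\epsilon:=1/(4L^2)$ and
\[
\nu(t):=\max\big\{\|\nabla^2f_a(y)-\nabla^2f_a(y')\|:a\in U\times W,\ y,y'\in\N[\bar x,\delta],\ \|y-y'\|\le t\big\}.
\]
The first lemma shows that, at an almost efficient point, the annulus stops the search in Step 2.

\begin{lemma}\label{step}
Let $x_k\in\N[\bar x,\delta]$ and $h_k\le\eta\le\min\{\delta,1/(2L^3)\}$. Suppose that
\[
D(x_k+p,x_k)\ge-\eta^2\quad\text{and}\quad\E_k(p)\le\epsilon\|p\|^2\qquad\text{whenever }\|p\|\le L\eta.
\]
Then $r_k$ exists, $\|p_k\|\le L\eta/2$, and the first test in \eqref{tests} holds.
\end{lemma}

\begin{proof}
We first prove the following claim: if $r_k^0\le\eta'\le\eta$ and $D(\cdot,x_k)\ge-\eta'^2$ on $\N[x_k,L\eta']$, then $r_k$ exists and $r_k\le L\eta'/2$.

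Take $\rho\in[\eta',L\eta'/4]$ from Definition \ref{nondeg}(ii). For $\rho\le\|p\|\le4\rho$,
\[
\varphi_k(p)\ge\eta'^2-\epsilon L^2\eta'^2>0=\varphi_k(0).
\]
So $\chi_k$ is constant on $[\rho,4\rho]$. As $r_k^0\le\rho$, some $r=2^ir_k^0$ with $i\ge0$ lies in $[\rho,2\rho)$. It satisfies $\chi_k(2r)=\chi_k(r)$ and $r\le L\eta'/2\le1$. This proves the claim.

The claim with $\eta'=\eta$ gives $\|p_k\|\le r_k\le L\eta/2\le\epsilon$. Next, take $\eta':=\sqrt{2\chi_k(r_k)}$. Then $\eta'\ge r_k^0$, because $\chi_k(r_k)\ge\chi_k(r_k^0)\ge(r_k^0)^2$. Suppose that $L\eta'\le r_k$. Then $\eta'\le\eta$, and on $\N[x_k,L\eta']$ we have
\[
D(\cdot,x_k)\ge-\chi_k(r_k)-\epsilon L^2\eta'^2=-\tfrac34\eta'^2 .
\]
The claim would give $r_k\le L\eta'/2\le r_k/2$, which is impossible. Hence $L\eta'>r_k$, that is, $\chi_k(r_k)>2\epsilon r_k^2$. It follows that
\[
D(x_k+p_k,x_k)\le-\chi_k(r_k)+\epsilon\|p_k\|^2\le-\epsilon\|p_k\|^2\le-\|p_k\|^3.\qedhere
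\]
\end{proof}

The second lemma is a form of the bounded deterioration principle of \cite{BDM}. A single matrix dominates the errors of all the scenarios, which is why $U$ and $W$ may be infinite.

\begin{lemma}\label{mat}
Let a cycle start at $\kappa$, and let $p_\kappa,\dots,p_{k-1}$ be accepted, where $k\ge\kappa$. Suppose that $\N[x_\kappa,h_\kappa]$ and $x_\kappa,\dots,x_k$ lie in $\N[\bar x,\delta]$. Put $S_k:=\nu(h_\kappa)+\sum_{j=\kappa}^{k-1}\nu(\|p_j\|)$ and $C_0:=2n^2$. Then there are positive semidefinite matrices $Z_\kappa,\dots,Z_k$ such that, for all $a\in U\times W$ and $\kappa\le j\le k$,
\[
-Z_j\le B_j^a-\nabla^2f_a(x_j)\le Z_j,\qquad\|Z_j\|\le C_0S_k,\qquad\sum_{i=\kappa}^{k-1}u_i^\top Z_iu_i\le C_0S_k .
\]
\end{lemma}

\begin{proof}
Write $E_j^a:=B_j^a-\nabla^2f_a(x_j)$. Each column of $Y$ in \eqref{fd} has error at most $\nu(h_\kappa)$, so $\|E_\kappa^a\|\le\sqrt n\,\nu(h_\kappa)$. By \eqref{proj}, $\|E_{j+1}^a-P_jE_j^aP_j\|\le2\nu(\|p_j\|)$. Define
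\[
Z_\kappa:=\sqrt n\,\nu(h_\kappa)I,\qquad Z_{j+1}:=P_jZ_jP_j+2\nu(\|p_j\|)I .
\]
Induction gives $-Z_j\le E_j^a\le Z_j$. The other two bounds follow by summing the identity
\[
\tr Z_{j+1}=\tr Z_j-u_j^\top Z_ju_j+2n\,\nu(\|p_j\|).\qedhere
\]
\end{proof}

In the setting of Lemma \ref{mat}, inequality \eqref{err} and Taylor's formula give
\begin{equation}\label{err2}
\E_j(p)\le\tfrac12p^\top Z_jp+\tfrac12\nu(\|p\|)\|p\|^2\quad\text{whenever }x_j+p\in\N[\bar x,\delta].
\end{equation}
We say that the Hessians are \emph{Dini continuous} near $\bar x$ if $\int_0^1\nu(t)t^{-1}dt<\infty$ for some $\delta>0$. This holds if they are H\"older continuous in $x$, uniformly in $\xi$.

\begin{theorem}[Superlinear convergence]\label{main}
Let $\{x_k\}$ be generated by Algorithm \ref{alg} from any initial point, and let $\bar x$ be an accumulation point near which the Hessians are Dini continuous. Suppose that one of the following holds:
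\begin{enumerate}[(i)]
\item $U$ is finite, and (SC) holds at $\bar x$;
\item $F_U(x)-K$ is convex for $x$ near $\bar x$, and (SC) holds at $\bar x$;
\item $\bar x$ is a nondegenerate solution.
\end{enumerate}
Then there are only finitely many restarts, and $\{x_k\}$ converges Q-superlinearly to $\bar x$. More precisely, if the last restart occurs at iteration $\kappa$, then
\[
\sum_{k=0}^\infty\frac{\|x_{k+1}-\bar x\|^2}{\|x_k-\bar x\|^2}<\infty\qquad\text{and}\qquad\|x_{\kappa+j}-\bar x\|\le j^{-j/2}\quad\text{for all }j\ge1 .
\]
In cases (i) and (ii), $\bar x$ is a strict local robust efficient point.
\end{theorem}

\begin{proof}
By Theorems \ref{global} and \ref{suff}, each of (i) and (ii) implies (iii) and strict local efficiency. So we assume (iii), with $\delta$ small enough for the Dini condition. For $\eta_0>0$, let
\[
S:=\sum_{i\ge0}\nu(2^{-i}L\eta_0)\le\frac1{\ln2}\int_0^{2L\eta_0}\frac{\nu(t)}{t}\,dt .
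\]
Since $S\to0$ as $\eta_0\to0$, we can fix $\eta_0$ such that
\begin{equation}\label{eta}
3L\eta_0\le\delta,\qquad\eta_0\le\frac1{2L^3},\qquad(6C_0+5)S+L^2\eta_0^2\le\epsilon .
\end{equation}
Suppose that there are infinitely many cycles. By Theorem \ref{global}, one of them starts at an index $\kappa$ with
\[
h_\kappa\le\eta_0,\qquad\|x_\kappa-\bar x\|\le L\eta_0,\qquad D(x_\kappa,\bar x)\le\eta_0^2 .
\]
We prove by induction that every step of this cycle is accepted, which is a contradiction.

\emph{The first step.} For $y\in\N[x_\kappa,L\eta_0]$, we have $D(y,x_\kappa)\ge D(y,\bar x)-D(x_\kappa,\bar x)\ge-\eta_0^2$. By Lemma \ref{mat}, \eqref{err2} and \eqref{eta}, we also have $\E_\kappa(p)\le\epsilon\|p\|^2$ for $\|p\|\le L\eta_0$. The sum in \eqref{tests} is empty. So Lemma \ref{step} shows that $p_\kappa$ is accepted and that $\|p_\kappa\|\le L\eta_0/2$.

\emph{The later steps.} Let $p_\kappa,\dots,p_k$ be accepted. Then $\|p_j\|\le2^{\kappa-j-1}L\eta_0$ for $\kappa\le j\le k$. Hence $x_\kappa,\dots,x_{k+1}$ lie in $\N[\bar x,2L\eta_0]$, and the balls of radius $L\eta_0$ around them lie in $\N[\bar x,\delta]$. Lemma \ref{mat} applies up to the index $k+1$, with $S_{k+1}\le2S$. For $\kappa\le j\le k$, define
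\[
\alpha_j:=3u_j^\top Z_ju_j+5\nu(2\|p_j\|)+\|p_j\|^2 .
\]
By Lemma \ref{mat} and \eqref{eta},
\begin{equation}\label{budget}
\sum_{j=\kappa}^k\alpha_j\le\epsilon\qquad\text{and}\qquad\|Z_j\|\le\epsilon\quad\text{for }\kappa\le j\le k+1 .
\end{equation}

Fix $j$ with $\kappa\le j\le k$, and put $\eta:=\sqrt{\alpha_j}\,\|p_j\|$. Then $h_{j+1}=\|p_j\|^2\le\eta$ and $L\eta\le\|p_j\|/2$, so also $\eta\le\eta_0$. Let $\|d\|\le L\eta$. Since $Z_j$ is positive semidefinite,
\[
\tfrac12(p_j+d)^\top Z_j(p_j+d)\le p_j^\top Z_jp_j+d^\top Z_jd .
\]
Hence \eqref{key} and \eqref{err2} give
\begin{align*}
D(x_{j+1}+d,x_{j+1})&\ge-\tfrac32p_j^\top Z_jp_j-\tfrac52\nu(2\|p_j\|)\|p_j\|^2-d^\top Z_jd\\
&\ge-\tfrac12\eta^2-\epsilon L^2\eta^2\ge-\eta^2 .
\end{align*}
Moreover, $\E_{j+1}(d)\le\frac12(\|Z_{j+1}\|+S)\|d\|^2\le\epsilon\|d\|^2$. So Lemma \ref{step} applies at $x_{j+1}$. It shows that $p_{j+1}$ exists, passes the first test in \eqref{tests}, and satisfies
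\[
\frac{\|p_{j+1}\|^2}{\|p_j\|^2}\le\frac{L^2}{4}\alpha_j .
\]
By \eqref{budget}, the sum of these ratios over $\kappa\le j\le k$ is at most $L^2\epsilon/4=1/16$. Thus $p_{k+1}$ is accepted, and the induction is complete.

\emph{The rate.} We have shown that there is a last cycle. Let $\kappa$ now denote its first index, and put $\theta_k:=\|p_{k+1}\|/\|p_k\|$. Then $\sum_{k\ge\kappa}\theta_k^2\le1/4$. So $\{x_k\}$ converges, its limit is $\bar x$, and $\|x_k-\bar x\|\le2\|p_k\|$ for $k\ge\kappa$. Also, $x_k\ne\bar x$ by \eqref{mono}. For large $k$,
\[
\frac{\|x_{k+1}-\bar x\|}{\|x_k-\bar x\|}\le\frac{2\|p_{k+1}\|}{\|p_k\|-2\|p_{k+1}\|}=\frac{2\theta_k}{1-2\theta_k},
\]
and the right-hand side is square summable. Finally, $\|p_\kappa\|\le1$ and the inequality of arithmetic and geometric means give
\[
\|x_{\kappa+j}-\bar x\|\le2\prod_{k=\kappa}^{\kappa+j-1}\theta_k\le2(4j)^{-j/2}\le j^{-j/2}.\qedhere
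\]
\end{proof}

For locally strongly convex data, the BFGS update used in \cite{GGTZY} may be retained.

\begin{proposition}\label{bfgs}
Let $U$ be finite. In Step 4, replace \eqref{psb} by the BFGS update of each $B_k^l(\xi)$, skipped whenever it is undefined or gives a matrix of norm greater than $k$. Then Theorem \ref{global} remains true. So does Theorem \ref{main}, provided that all the matrices $\nabla^2F_l(\bar x,\xi)$ are positive definite.
\end{proposition}

\begin{proof}
Theorem \ref{global} uses the update only through $\|B_k^a\|=O(k)$ in a last cycle, and this still holds. For Theorem \ref{main}, it suffices to prove Lemma \ref{mat} with some constant $C_0$ when $S_k$ is small and $\kappa$ is large.

Decrease $\delta$ so that all the component Hessians are uniformly positive definite on $\N[\bar x,\delta]$. As $K$ is pointed, $W$ spans $\R^m$, so their moduli of continuity are $O(\nu)$. Fix one component. Denote its matrices by $B_j$, its Hessian at $x_j$ by $H_j$, and its mean Hessian on $[x_j,x_{j+1}]$ by $G_j$. With $V_j:=I-u_ju_j^\top G_j/(u_j^\top G_ju_j)$, the inverse BFGS formula and a direct expansion give
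\[
B_{j+1}^{-1}-G_j^{-1}=V_j(B_j^{-1}-G_j^{-1})V_j^\top,\qquad V_j^\top G_jV_j=G_j-\frac{G_ju_ju_j^\top G_j}{u_j^\top G_ju_j}.
\]
Below, $c,C,C'$ are positive constants independent of $j$ and $\kappa$. By the first identity, $-Y_j\le B_j^{-1}-H_j^{-1}\le Y_j$ as long as no update is skipped, where
\[
Y_\kappa:=C\nu(h_\kappa)I,\qquad Y_{j+1}:=V_jY_jV_j^\top+C\nu(\|p_j\|)I .
\]
Both $H_j$ and $H_{j+1}$ are within $O(\nu(\|p_j\|))$ of $G_j$. So, while $\|Y_j\|\le1$, the second identity gives
\[
\tr(H_{j+1}Y_{j+1})\le\tr(H_jY_j)-c\,u_j^\top H_jY_jH_ju_j+C'\nu(\|p_j\|).
\]
For small $S_k$ and large $\kappa$, induction on $j$ shows that $\|Y_j\|$ and $\sum_ju_j^\top H_jY_jH_ju_j$ are $O(S_k)$, that the $B_j$ are positive definite and uniformly bounded, and hence that no update is skipped.

For $0\le T\le\frac12I$, we have $(I+T)^{-1}\ge I-T$ and $(I-T)^{-1}\le I+2T$. Apply this to $T=H_j^{1/2}Y_jH_j^{1/2}$. Inverting the bounds on $B_j^{-1}$ then gives $\pm(B_j-H_j)\le2H_jY_jH_j$. We take for $Z_j$ the sum of the matrices $2H_jY_jH_j$ over the finitely many components, multiplied by $\max_{w\in W}\|w\|$.
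\end{proof}

Finally, consider the lower set less relation $F_U(x)\subseteq F_U(y)+K$, and the set less relation, which requires both the lower and the upper relation. They are represented by
\[
\Delta^{\mathrm{low}}(\Phi,\Psi):=\max_{\zeta\in U}\min_{\xi\in U}\Theta_e(\Phi(\xi)-\Psi(\zeta))\qquad\text{and}\qquad\Delta^{\mathrm{set}}:=\max\{\Delta,\Delta^{\mathrm{low}}\}.
\]

\begin{proposition}\label{other}
Replace $\Delta$ throughout by $\Delta^{\mathrm{low}}$ or by $\Delta^{\mathrm{set}}$. Let $\mathcal I$ consist of the weakly minimal scenarios at $\bar x$ in the first case, and of those that are weakly minimal or weakly maximal in the second. Then Theorem \ref{global} and cases (i) and (iii) of Theorem \ref{main} hold for the corresponding relation.
\end{proposition}

\begin{proof}
Proposition \ref{gap} holds for $\Delta^{\mathrm{low}}$ by the same argument, and it passes to the maximum $\Delta^{\mathrm{set}}$. Apart from Lemma \ref{pieces}, our proofs use no other property of $\Delta$. So it remains to check \eqref{rep} for finite $U$.

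At $\bar x$, a scenario that is not weakly minimal lies strictly above a weakly minimal one, and this persists near $\bar x$. Hence the inner minimum in $\Delta^{\mathrm{low}}(F(y,\cdot),F(x,\cdot))$ may be restricted to $\mathcal I$. This gives \eqref{rep}, with $\sigma$ ranging over the maps $U\to\mathcal I$ and
\[
A_\sigma:=\sigma(U)\times W,\qquad c_\sigma((\xi,w),x):=\min_{\zeta\in\sigma^{-1}(\xi)}w^\top F(x,\zeta).
\]
The maximum of two functions of the form \eqref{rep} is again of that form, indexed by pairs $(\sigma,\sigma')$. This covers $\Delta^{\mathrm{set}}$.
\end{proof}

\section{Analytical Illustration}\label{s5}

In this section, we give three examples that can be checked by hand. In all of them, $K=\R^2_+$, $e=(1,1)^\top$, and $W$ consists of the coordinate vectors.

\begin{example}\label{ex1}
Let $n=1$, $U=\{-1,1\}$ and $F(x,\xi)=(x-\xi)^2e$. The only weakly robust efficient point is $0$. Run \cite[Algorithm 1]{GGTZY} from $x_0=1$, with all matrices equal to the exact second derivative $2$. The only maximal scenario is $\xi=-1$, so the direction is $-2$. The unit step passes the Armijo test, which reads $0\le4-4\gamma$ with $\gamma\in(0,1)$. Thus $x_1=-1$, and the BFGS update leaves the matrices unchanged. By symmetry, $x_k=(-1)^k$.

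Both accumulation points are regular and nonstationary. Conditions (i)--(iv) of \cite[Theorem 4.5]{GGTZY} hold with $a=b=2$ and any small $\epsilon>0$. So Theorems 4.4 and 4.5 of \cite{GGTZY} do not hold as stated, and a change of the method is needed even at regular points. In contrast, Algorithm \ref{alg} finds $\chi_0(1)=\chi_0(2)=3$ and stops at $x_1=0$.
\end{example}

\begin{example}\label{ex2}
Let $x=(s,t)\in\R^2$, $v:=s+2t^2$, $U=\{-1,1\}^2$ and
\[
F(x,\xi)=\big(\xi_1v-\tfrac14\sin^2v+t^2,\ \ \xi_2+v^2+t^2\big)^\top .
\]
The only maximal outcome is $\psi(x):=(|v|-\frac14\sin^2v+t^2,\ 1+v^2+t^2)^\top$. The outcome $\psi(x)-(0,2)^\top$ is weakly maximal, so \emph{no point is regular}. We have $D(y,x)=\Theta_e(\psi(y)-\psi(x))$. At any $x\ne0$, shrinking $(v,t)$ decreases both components of $\psi$ to first order. Hence the origin is the only stationary point.

At the origin, the first objective has gradient $(\xi_1,0)^\top$ and Hessian $\operatorname{diag}(-\frac12,\,2+4\xi_1)$, so it is nonconvex in every scenario. The second objective has gradient $0$ and Hessian $2I$. If a vanishing combination of gradients involves the first objective, then it gives equal weight to $\xi_1=1$ and $\xi_1=-1$, and only $u=(0,\pm1)^\top$ must be tested. Since $6-2>0$, condition (SC) holds.

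The iterates are bounded, because the second component of $\psi$ is coercive and decreases along them. By Theorems \ref{global} and \ref{main}, from every initial point Algorithm \ref{alg} either stops at the origin or converges to it Q-superlinearly.
\end{example}

\begin{example}\label{ex3}
This example shows that Theorem \ref{suff} needs a hypothesis such as (A) or (B). Let $n=1$, $\Gamma(s):=(s^2+s,\,s^2-s)^\top$ and $U=[-\frac14,\frac14]\cup\{-1,1\}$. Define
\[
F(x,\xi):=\Gamma(x+\xi)\quad\text{for }|\xi|\le\tfrac14,\qquad F(x,\pm1):=\Gamma(\pm\tfrac14)+(\tfrac1{10}+x+x^2)e .
\]
All components are strongly convex in $x$. For $|y|\le\frac14$ we have $0\in F_U(y)$, while every element of $F_U(0)$ has a nonpositive coordinate. So $D(y,0)\ge0$, and $0$ is stationary. For small $y<0$, however, $F_U(y)\subseteq F_U(0)-K$. Indeed, $F(y,\pm1)$ lies below $F(0,\pm1)$, and the new points $\Gamma(s)$ with $s<-\frac14$ lie below $F(0,-1)$. Thus $D(y,0)=0$ for these $y$, and the solution $0$ is neither strict nor nondegenerate.
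\end{example}

\section{Conclusion}\label{s6}

We have given a quasi-Newton method for the robust counterpart of a UMOP that descends in the set order and has only stationary accumulation points (Theorem \ref{global}). It converges Q-superlinearly, with an explicit rate, as soon as one accumulation point is a nondegenerate solution (Theorem \ref{main}). For finite uncertainty sets, and for compact ones with convex sets of dominated outcomes, nondegeneracy follows from a second-order condition at that point alone (Theorem \ref{suff}). This removes the regularity assumption from the superlinear theory, as asked in \cite{GGTZY}. The other two questions raised there are answered for a standard class of infinite uncertainty sets and for two further set relations (Proposition \ref{other}).

The following questions remain open.
\begin{itemize}
\item Which condition on the derivatives implies nondegeneracy for a general compact uncertainty set? By Example \ref{ex3}, strong convexity does not.
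\item We have no bound on the index of the last restart. The constant $L$ in the proof of Theorem \ref{suff} is exponential in $|\Sigma|$, and we have not tried to optimize it.
\item The analysis assumes exact global solutions of the subproblems. An inexact version and a numerical study are still needed.
\end{itemize}

\end{document}
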